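# The List Replicability Number of a Finite Binary Class Is Computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The list replicability number of a concept class is the size of the shortest list to which an accurate learner can confine its output. It is known to equal a topological covering dimension plus one. That description ranges over infinitely many covers, and closely related topological problems are undecidable. We prove that the list replicability number of every finite binary class is computable, together with a learner that attains it. The proof translates the existence of a learner into polynomial equations, and shows that they have an integer solution whenever they are solvable modulo every integer. We also show that a linear, homological test cannot replace these equations. Every map from a sphere to a sphere of lower positive dimension can be encoded in a finite binary class whose list replicability number reveals whether the map is stably null-homotopic.

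---

A learner that is run twice on independent samples should preferably return the same hypothesis. Bun, Livni and Moran [1] formalized this as global stability. Chase, Moran and Yehudayoff [2] and Dixon et al. [3] studied list replicability, which asks that the output lie in a short list determined by the distribution. The best achievable global stability is the reciprocal of the best list size [2].

Existing work bounds this number or evaluates it on special families. Lower bounds come from the VC dimension [2], the dual VC dimension [4] and the $\mathbb Z_2$-index [7]. Sign-rank is an upper bound [5], and further bounds for sign matrices appear in [8]. The closest work is that of Blondal et al. [6]. They express the number as a simplicial covering dimension plus one, and evaluate it for all extremal classes. They also ask whether this dimension has a simple combinatorial characterization. A related question appears in [5].

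The most basic form of the question is whether any finite procedure determines the number from the table of the class. To our knowledge, none was known. An upper bound can be certified by a labelled triangulation, but a lower bound must exclude triangulations of every size. Hypotheses outside the class also matter. For example, $s\ge3$ singletons require lists of size $s-1$ from a proper learner, and only of size two from an unrestricted one [2].

General computational topology does not settle the question. Deciding whether a map into an even-dimensional sphere extends over a finite complex is undecidable, because cup products encode quadratic Diophantine equations [9]. Extension is decidable for odd spheres and for simply connected targets that are rationally H-spaces [10, 11]. The targets arising in list replicability are wedges of many spheres, and belong to neither family.

We show that binary labels remove this difficulty. Each domain point splits the concepts into two complementary sets. Reweighting along these splits moves the relevant cohomology classes onto disjoint supports, so their products vanish. An algebraic splitting then shows that all obstructions beyond a linear one are torsion.

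The use of torsion obstructions to obtain decidability follows the spirit of [10, 11]. Our separation of supports is reminiscent of the Golod property of polyhedral products [12]. The reduction of a rational lifting problem to a linear one has a precedent in Hess's theorem on Lusternik–Schnirelmann category [13].

### Problem setting

Let $X=\{1,\dots,n\}$ with $n\ge1$, and let $\emptyset\ne\mathcal C\subseteq\mathcal H\subseteq\{\pm1\}^X$. For a distribution $\mu$ on $X\times\{\pm1\}$, put
$$\mathrm{loss}_\mu(h)=\Pr_{(x,b)\sim\mu}[h(x)\ne b].$$
The distribution is *realizable* if some $c\in\mathcal C$ has zero loss.

The number $\mathrm{LR}_{\mathcal H}(\mathcal C)$ is the least $L$ with the following property. For all $\varepsilon,\delta\in(0,1)$, there are a sample size and a randomized learner such that every realizable $\mu$ has a list of at most $L$ hypotheses in $\mathcal H$, each of loss at most $\varepsilon$, that contains the output with probability at least $1-\delta$.

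We write $\mathrm{LR}(\mathcal C)$ in the standard case $\mathcal H=\{\pm1\}^X$.

## Results

### Computability of the list replicability number

For each $L\ge3$ we construct a system of equations in integer vectors $u_r$:
$$M_ru_r=p_r(u_1,\dots,u_{r-1}),\qquad r=1,\dots,2^{|\mathcal C|}.\tag{1}$$
Here $M_r$ is an integer matrix and $p_r$ is a vector of integer polynomials. We call the equations with index $r$ the $r$-th *block*. The first block is linear.

**Local-to-global characterization (Theorem 1):** $\mathrm{LR}_{\mathcal H}(\mathcal C)\le L$ holds exactly when (1) is solvable modulo every positive integer. Its failure is therefore certified by a single modulus.

**Computability (Theorem 2):** one algorithm computes $\mathrm{LR}_{\mathcal H}(\mathcal C)$ for all finite binary classes. It also returns a learner with this list size and a bound on its sample size.

### Limits of the linear test

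The first block expresses the vanishing of the primary, homological obstruction. A map between spheres is *stably null-homotopic* if some iterated suspension of it is null-homotopic.

**Encoding of stable homotopy (Theorem 3):** from a simplicial map $\eta:S^m\to S^q$ with $m>q\ge1$, we construct a class $\mathcal C$ and an integer $L$. The inequality $\mathrm{LR}(\mathcal C)\le L$ holds exactly when $\eta$ is stably null-homotopic. The first block is solvable in either case, so the Hopf map gives a class on which the linear test is wrong.

## Discussion

These results give an exact and effective characterization of list replicability, and hence of global stability, for finite binary classes. The characterization is not simple in the sense hoped for in [6]. Theorem 3 gives a reason: any exact characterization must also recognize the zero element in the stable homotopy groups of spheres.

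We make no claim of efficiency. We also do not treat the arbitrary pairs of complexes allowed in the question of [6]. Lemma 3 relies on every concept assigning one of two labels to every point. Whether the first block alone approximates $\mathrm{LR}(\mathcal C)$ within a constant factor remains open.

## Methods

### Learners as continuous selections

Write $L=k+1$. A *cube* is a product $Q=\prod_xQ_x$ of nonempty subsets of $\{\pm1\}$. Let $\langle V\rangle$ be the smallest cube containing $V$, and let $\mathcal P$ be the poset of cubes that meet $\mathcal H$.

**Definition 1 (Agreement complex).** The simplices of $D$ are the nonempty sets $V\subseteq\mathcal C$ whose members all agree at some point of $X$. A point $\lambda\in D$ is a probability distribution on such a set. We write $D(Q)$ for the subcomplex on the vertices $\mathcal C\cap Q$.

**Definition 2 (Selection).** A *diagram* $B$ is a functor from $\mathcal P$ to spaces. A *selection* of $B$ is a family of continuous maps $D(Q)\to B(Q)$ that is natural in $Q$.

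Let $Y(Q)$ be the $k$-skeleton of the simplex on $\mathcal H\cap Q$. A selection of $Y$ continuously assigns to each $\lambda\in D$ a distribution on at most $L$ hypotheses from $\mathcal H\cap\langle\operatorname{supp}\lambda\rangle$.

The following lemma is a variant of the characterizations in [2, 6].

**Lemma 1.** $\mathrm{LR}_{\mathcal H}(\mathcal C)\le L$ if and only if $Y$ has a selection.

*Proof.* Take a learner with $\varepsilon<1/n$ and $\delta<1/(L+1)$. Its output probabilities $p_h(\mu)$ are continuous in $\mu$. Every $h$ with $p_h(\mu)>\delta$ belongs to the list, and at least one such $h$ exists. Normalizing the weights $(p_h(\mu)-\delta)_+$ therefore gives a continuously varying distribution on at most $L$ hypotheses of loss at most $\varepsilon$.

For $\lambda\in D$, put $z_x=\sum_c\lambda_cc(x)$. Give the example $(x,\operatorname{sign}z_x)$ weight $(|z_x|-1+1/n)_+$, and normalize. This is possible because $|z_x|=1$ for some $x$.

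Each example of positive weight is mislabelled by concepts of total $\lambda$-mass less than $1/(2n)$. By a union bound, the resulting distribution is realizable. Each example with $|z_x|=1$ has probability at least $1/n$, so every hypothesis of loss at most $\varepsilon$ lies in $\langle\operatorname{supp}\lambda\rangle$. Composing the two maps gives a selection.

Conversely, let $f$ be a selection. For realizable $\mu$, define
$$\lambda_c(\mu)\ \propto\ \bigl(\varepsilon/|\mathcal C|-\mathrm{loss}_\mu(c)\bigr)_+ .$$
Outside a set of examples of mass less than $\varepsilon$, all concepts in the support $V$ of $\lambda(\mu)$ are correct. Thus $\lambda(\mu)\in D$, and every hypothesis in $\langle V\rangle$ has loss at most $\varepsilon$.

Given the empirical distribution $\hat\mu$, output a hypothesis of largest weight in $f(\lambda(\hat\mu))$. This weight is at least $1/L$. By uniform continuity, for a large enough sample the output lies in the support of $f(\lambda(\mu))$ with probability at least $1-\delta$. ∎

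### Diagrams and obstructions

For a functor $\pi$ from $\mathcal P$ to abelian groups, let $H^*(D;\pi)$ be the cohomology of the cochains that assign to each oriented simplex $V$ an element of $\pi(\langle V\rangle)$.

The simplex $V$ is present in $D(Q)$ exactly when $Q\supseteq\langle V\rangle$. Selections and their homotopies can therefore be built one simplex at a time, and ordinary obstruction theory applies [14]. We use the following standard consequences, which also hold over subcomplexes of $D$.

- **(O1)** If every $B(Q)\to B'(Q)$ has $(\dim D-1)$-connected homotopy fibres, then selections of $B'$ lift to $B$ up to homotopy. Homotopies of selections lift along objectwise fibrations. For diagrams of Kan complexes, simplicial and continuous selections agree up to homotopy.
- **(O2)** Let $B\to B'$ be an objectwise fibration of simply connected spaces with fibres $K(\pi(Q),m)$, where $m\ge2$. A selection of $B'$ lifts exactly when a class in $H^{m+1}(D;\pi)$ vanishes. This class is natural in the fibration.
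- **(O3)** For a diagram of topological abelian groups of type $K(\pi(Q),m)$, the homotopy classes of selections form the group $H^m(D;\pi)$, naturally in the diagram.

For $R\in\mathcal P$, define the subcomplex
$$K_R=\{V\in D:R\not\subseteq\langle V\rangle\}.$$
Let $P_R(Q)=\mathbb Q$ if $R\subseteq Q$, and $P_R(Q)=0$ otherwise. The functor $P_R$ is projective among functors to rational vector spaces. Moreover,
$$P_R\otimes P_{R'}=P_{\langle R\cup R'\rangle},\qquad H^*(D;P_R)=H^*(D,K_R;\mathbb Q).\tag{2}$$

### A triangular system of equations

Through Lemma 6, assume $k\ge2$, so that each $Y(Q)$ is simply connected. Order $\mathcal H$ and regard all complexes as simplicial sets. Write $\gamma_r$ for the $r$-th term of the lower central series. We use four classical results.

- **Loop groupoids [15].** A simplicial set $Y$ has a natural simplicial groupoid $GY$ whose objects are its vertices. In degree $m$, it is free on the $(m+1)$-simplices not of the form $s_0y$. For connected $Y$, each vertex group is a free simplicial group with $\pi_i=\pi_{i+1}(Y)$, and its abelianization has $\pi_i=H_{i+1}(Y;\mathbb Z)$.

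  A simplicial groupoid $\mathcal G$ has a classifying Kan complex $\overline W\mathcal G$. Its $d$-simplices are strings of composable arrows, one from each degree $0,\dots,d-1$. Their faces are given by face maps and composition. There is a natural weak equivalence $Y\to\overline WGY$. A surjection of simplicial groupoids that is the identity on objects induces a fibration, whose fibre is $\overline W$ of the kernel at a vertex.

- **Curtis's theorem [16].** If $G$ is a connected free simplicial group, then $\pi_i(\gamma_rG)=0$ for $i<\log_2r$.

- **Free nilpotent groups [17].** For a finitely generated free group, $\gamma_r/\gamma_{r+1}$ is naturally the weight-$r$ part of the free Lie ring on its abelianization. Modulo $\gamma_{r+1}$, each element is uniquely an ordered product of integer powers of basic commutators of weight at most $r$. In these exponents, multiplication, inversion and explicitly given homomorphisms are computable polynomials with rational coefficients.

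- **Lie powers [18].** For a simplicial rational vector space $A$, the homotopy of its weight-$r$ Lie power is naturally $\Lambda_r(\pi_*A)$. Here $\Lambda_r$ denotes the weight-$r$ part of the free graded Lie algebra.

Let $\mathcal G_r(Q)$ be $GY(Q)$ modulo $\gamma_{r+1}$ of its vertex groups. The kernel $A_r(Q)$ of $\mathcal G_r(Q)\to\mathcal G_{r-1}(Q)$ is central. Conjugation therefore identifies its copies at different vertices canonically. Define
$$\mathcal G'_r=\bigl(\mathcal G_r\times(A_r\otimes\mathbb Q)\bigr)/A_r,$$
with $A_r$ embedded antidiagonally. This is a central extension of $\mathcal G_{r-1}$ by $A_r\otimes\mathbb Q$.

**Lemma 2.** One can compute a system (1) with the following properties.

1. Integer solutions of the first $r$ blocks correspond to simplicial selections of $\overline W\mathcal G_r$.
2. Given an integer solution of the first $r-1$ blocks, rational solutions of block $r$ correspond to its lifts to $\overline W\mathcal G'_r$.
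3. The whole system has an integer solution if and only if $Y$ has a selection.
4. The first block has an integer solution if and only if $Y$ has a selection over the $(k+1)$-skeleton of $D$.

*Proof.* A simplicial selection assigns to each $V\in D$ a string of arrows in $\mathcal G_r(\langle V\rangle)$, subject to the finitely many face relations. The endpoints of these arrows are prescribed, because the groupoid over the cube $\{c\}$ has only the object $c$.

Write each arrow as a fixed arrow of the free groupoid followed by an unknown element of a vertex group. Spanning trees give explicit free bases of these groups. Each face relation becomes finitely many equations $w=1$. Here $w$ is a product of constants and of images of unknowns, or their inverses, under explicit homomorphisms. These equations do not depend on $r$, and are read modulo $\gamma_{r+1}$.

Let $u_r$ collect the weight-$r$ exponents of all unknowns. Commutators of weight $r$ are central modulo $\gamma_{r+1}$. Hence the weight-$r$ exponents of the words $w$ have the form $M_ru_r-p_r(u_1,\dots,u_{r-1})$. Clearing denominators gives (1) and property 1. Replacing $A_r$ by $A_r\otimes\mathbb Q$ allows $u_r$ to be rational, which gives property 2.

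For $r=2^{|\mathcal C|}$, Curtis's theorem makes the homotopy fibre of $Y(Q)\to\overline W\mathcal G_r(Q)$ at least $|\mathcal C|$-connected. Since $\dim D<|\mathcal C|$, property 3 follows from (O1).

Finally, $\overline W\mathcal G_1(Q)$ is a $K(H_k(Y(Q)),k)$, and the map from $Y(Q)$ is an isomorphism on $\pi_k$. Selections of $\overline W\mathcal G_1$ therefore lift to $Y$ over the $(k+1)$-skeleton. Conversely, a selection of $\overline W\mathcal G_1$ over that skeleton extends to $D$, because all higher homotopy groups vanish. This proves property 4. ∎

### Separating supports by exponential tilting

Let $\mathcal P^+$ consist of the cubes in $\mathcal P$ with more than one element.

**Lemma 3 (Separation).**

1. For each $R\in\mathcal P^+$, the quotient $D/K_R$ is the reduced suspension of a finite complex.
2. There are pairwise disjoint compact sets $\Omega_R\subseteq D\setminus K_R$ and maps $\rho_R:D\to D/K_R$, indexed by $R\in\mathcal P^+$. Each $\rho_R$ equals the base point outside $\Omega_R$ and is homotopic, relative to $K_R$, to the quotient map.

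*Proof.* For $t\in\mathbb R^n$, define the tilt $T_t:D\to D$ by
$$(T_t\lambda)_c\ \propto\ \lambda_c\,e^{t\cdot c}.$$
This is a continuous action of $\mathbb R^n$ that preserves every open simplex.

For part 1, choose $x$ with $R_x=\{\pm1\}$. On $D\setminus K_R$, both labels at $x$ have positive mass. Tilting by $se_x$ adds $2s$ to the logarithm of the ratio of these masses. Let $D_0\subseteq D$ be the polyhedron on which they are equal. Then
$$D\setminus K_R\cong\mathbb R\times(D_0\setminus K_R).$$
Taking one-point compactifications proves the claim.

For part 2, the subcomplex $K_R$ is a neighbourhood deformation retract. So the quotient map is homotopic, relative to $K_R$, to a map $q_R$ that equals the base point outside a compact set $\Omega'_R\subseteq D\setminus K_R$. By compactness, there is one $\kappa>0$ such that
$$\lambda\{c:c(x)=b\}\ge\kappa\qquad\text{whenever }\lambda\in\Omega'_R\text{ and }b\in R_x.\tag{3}$$

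Let $s_x(R)\in\{-1,0,1\}$ be the mean of $R_x$. Fix $N\ge8$ with $e^{-N}<\kappa^2$, and put
$$t_R=\bigl(s_x(R)N^{n+1-x}\bigr)_{x\in X},\qquad \rho_R=q_R\circ T_{-t_R},\qquad\Omega_R=T_{t_R}\Omega'_R.$$
Scaling $t_R$ to zero gives the required homotopy.

Suppose that $\Omega_R$ meets $\Omega_{R'}$ with $R\ne R'$. Let $j$ be the first coordinate at which the cubes differ, and assume $s_j(R)<s_j(R')$. Then $-1\in R_j$ and $+1\in R'_j$. There are $\lambda\in\Omega'_R$ and $\lambda'\in\Omega'_{R'}$ with $\lambda=T_t\lambda'$, where $t=t_{R'}-t_R$.

Whenever $c(j)=1$ and $c'(j)=-1$, we have
$$t\cdot(c-c')\ge2N^{n+1-j}-8N^{n-j}\ge N.$$
Applying (3) to $\lambda'$ gives $\lambda\{c:c(j)=-1\}\le e^{-N}/\kappa<\kappa$. This contradicts (3) for $\lambda$. ∎

### Rational solvability of the higher blocks

Let $\widetilde Y(Q)$ be $Y(Q)$ with its $(k-1)$-skeleton collapsed to a point. It is a wedge with one $k$-sphere for each $k$-simplex. On $H_k$, the map $Y\to\widetilde Y$ is the inclusion of cycles into chains. Place these homology groups in degree $k-1$ and define
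$$\ell_r=\Lambda_r\bigl(H_k(Y;\mathbb Q)\bigr),\qquad\widetilde\ell_r=\Lambda_r\bigl(H_k(\widetilde Y;\mathbb Q)\bigr).$$

**Lemma 4 (Splitting).** The functor $\widetilde\ell_r$ is projective for every $r\ge1$. For $r\ge2$, the inclusion $\ell_r\to\widetilde\ell_r$ has a natural retraction.

*Proof.* Let $\mathsf C$ be the augmented rational chain complex of $Y$, with $i$-simplices placed in degree $i+1$. Its degree-zero term is the constant functor $\mathbb Q$. Every other term is a sum of functors $P_R$, one for each simplex. Its only homology is $H_k(Y;\mathbb Q)$, in the top degree $k+1$.

By the Künneth formula, $\mathsf C^{\otimes r}$ has homology only in its top degree. By (2), all its terms of positive degree are projective.

The symmetric group acts on $\mathsf C^{\otimes r}$ by chain maps, with Koszul signs. Consider the Dynkin idempotent
$$\theta(v_1\otimes\dots\otimes v_r)=\tfrac1r[\dots[v_1,v_2],\dots,v_r].$$
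On the $r$-th tensor power of a graded vector space, its image is $\Lambda_r$. Since $k+1$ and $k-1$ have the same parity, the top term of $\theta\mathsf C^{\otimes r}$ is $\widetilde\ell_r$ and its top homology is $\ell_r$. In particular, $\widetilde\ell_r$ is a summand of a projective functor.

For $r\ge2$, the idempotent kills the degree-zero term, because $[1,1]=0$. We obtain an exact sequence
$$0\to\ell_r\to\widetilde\ell_r\to\dots\to(\theta\mathsf C^{\otimes r})_1\to0.$$
Every term after $\ell_r$ is projective, so the sequence splits successively from the right. ∎

The space $\widetilde Y(Q)$ has one vertex, so $G\widetilde Y(Q)$ is a simplicial group. Let $N_r(Q)$ be the degreewise rational Mal'cev completion of $G\widetilde Y(Q)/\gamma_{r+1}$. Put $B_r=|\overline WN_r|$, so that $B_0$ is a point.

The kernel of $N_r\to N_{r-1}$ is central. By the result on Lie powers, its only homotopy group is $\widetilde\ell_r$, in degree $r(k-1)$. Thus $B_r\to B_{r-1}$ is naturally a principal fibration for a topological abelian group $F_r$ of type $K(\widetilde\ell_r,m_r)$, where $m_r=r(k-1)+1$.

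**Lemma 5.** For every $r\ge1$, every selection of $B_{r-1}$ lifts to $B_r$.

*Proof.* Let $B$ be a pointed diagram, and let $a_R:D/K_R\to B(R)$ be pointed maps for $R\in\mathcal P^+$. Define $\rho(a)$ to equal $a_R\rho_R$ on $\Omega_R$, and the base point elsewhere. The set $\Omega_R$ meets $D(Q)$ only if $R\subseteq Q$, so $\rho(a)$ is a selection. Call such selections *assembled*.

*Step 1: assembled selections of $B_{r-1}$ lift to assembled selections of $B_r$.* The logarithm identifies $N_r\to N_{r-1}$ with a surjection of simplicial rational vector spaces. The target has no homotopy above degree $(r-1)(k-1)$, and the kernel has homotopy only in degree $r(k-1)$. All connecting homomorphisms therefore vanish.

The corresponding surjection of chain complexes splits, so $N_r\to N_{r-1}$ has a pointed simplicial section. Since $|N_r|$ is naturally equivalent to the loop space of $B_r$, every pointed map from a suspension to $B_{r-1}(R)$ lifts to $B_r(R)$. By Lemma 3(1), this applies to each $a_R$.

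*Step 2: every selection of $F_r$ is homotopic to an assembled one.* The functor $\widetilde\ell_r$ vanishes on one-element cubes. Hence the natural map
$$\bigoplus_{R\in\mathcal P^+}\widetilde\ell_r(R)\otimes P_R\longrightarrow\widetilde\ell_r$$
is onto, and it splits by Lemma 4. By (2), every class in $H^{m_r}(D;\widetilde\ell_r)$ is thus a sum of images of classes in $H^{m_r}(D,K_R;\widetilde\ell_r(R))$.

Represent these classes by pointed maps $b_R:D/K_R\to F_r(R)$. The supports $\Omega_R$ are disjoint, so $\rho(b)=\sum_Rb_R\rho_R$. By Lemma 3(2) and (O3), this selection represents the given class.

*Step 3: every selection of $B_r$ is homotopic to an assembled one.* We use induction on $r$, starting from the point $B_0$. Let $f$ be a selection of $B_r$. After a homotopy, its projection to $B_{r-1}$ is assembled. By Step 1, this projection has an assembled lift $\rho(a)$.

The fibration is principal, so $f=g\cdot\rho(a)$ for a selection $g$ of $F_r$. By Step 2, $g\simeq\rho(b)$ for some $b$. Therefore
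$$f\simeq\rho(b)\cdot\rho(a)=\rho(b\cdot a).$$
Steps 1 and 3, together with homotopy lifting, prove the lemma. ∎

**Lemma 6.** Let $r\ge2$. For every integer solution of the first $r-1$ blocks of (1), block $r$ has a rational solution.

*Proof.* The solution defines a selection $f$ of $\overline W\mathcal G_{r-1}$. The fibre of $\overline W\mathcal G'_r\to\overline W\mathcal G_{r-1}$ is $K(\ell_r,m_r)$. By (O2), the only obstruction to lifting $f$ is a class $o\in H^{m_r+1}(D;\ell_r)$.

The collapse $Y\to\widetilde Y$ maps this fibration to $B_r\to B_{r-1}$, and induces the inclusion $\ell_r\to\widetilde\ell_r$ on fibres. By Lemma 5, the image of $o$ in $H^{m_r+1}(D;\widetilde\ell_r)$ is zero. By Lemma 4, this map on cohomology is injective. Hence $o=0$, and Lemma 2(2) applies. ∎

### The local-to-global principle and the algorithm

**Theorem 1 (Local-to-global characterization).** For $L\ge3$, the following are equivalent:

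1. $\mathrm{LR}_{\mathcal H}(\mathcal C)\le L$.
2. System (1) has an integer solution.
3. System (1) has a solution modulo every positive integer.

*Proof.* Lemmas 1 and 2 show that 1 and 2 are equivalent. Clearly 2 implies 3.

Assume 3. By compactness, the system has a solution $\hat u$ over the profinite integers $\widehat{\mathbb Z}$. We prove by induction on $r$ that, for every $N$, the first $r$ blocks have an integer solution congruent to $\hat u$ modulo $N$.

Put $M_r$ in Smith normal form. After invertible integer changes of coordinates, block $r$ reads
$$d_iu_{r,i}=p_{r,i}(u_{<r})\quad(i\le s),\qquad 0=p_{r,i}(u_{<r})\quad(i>s),$$
with all $d_i>0$. Choose an integer solution $u_{<r}$ of the earlier blocks that is congruent to $\hat u_{<r}$ modulo $N\prod_id_i$.

For $r\ge2$, the equations with $i>s$ hold by Lemma 6. For $r=1$, they hold because their right sides are integers that vanish in $\widehat{\mathbb Z}$.

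For $i\le s$, we have $p_{r,i}(u_{<r})\equiv d_i\hat u_{r,i}\pmod{Nd_i}$. Thus $u_{r,i}=p_{r,i}(u_{<r})/d_i$ is an integer congruent to $\hat u_{r,i}$ modulo $N$. The other coordinates of $u_r$ are unconstrained, and we choose them in the required residue classes. ∎

**Theorem 2 (Computability).** There is an algorithm that, given $\mathcal C\subseteq\mathcal H\subseteq\{\pm1\}^X$, computes $\mathrm{LR}_{\mathcal H}(\mathcal C)$. It also computes a constant $\Gamma$ and a learner that attains this list size from $\lceil\Gamma\varepsilon^{-2}\log(2/\delta)\rceil$ examples.

*Proof.* For $L=|\mathcal C|$, the inclusion of $D$ is a selection. It therefore suffices to decide, for each $L\le|\mathcal C|$, whether a selection exists.

For $L=1$, a selection is locally constant and fixes each vertex. It exists exactly when $D$ has no edges.

For $L=2$, each $Y(Q)$ is a graph. Graphs are aspherical, and subgraph inclusions are injective on fundamental groups. So a selection exists exactly when we can choose, for each edge $\{c,c'\}$ of $D$, a reduced path from $c$ to $c'$ in $Y(\langle\{c,c'\}\rangle)$, with trivial product around every triangle of $D$.

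These are finitely many equations in the free group on the edges, with each unknown restricted to a regular language of reduced words. Such systems are decidable [19].

For $L\ge3$, search in parallel for an integer solution of (1) and for a modulus at which it has no solution. By Theorem 1, exactly one search succeeds.

Once the optimal $L$ is known, enumerate the vertex labellings of iterated barycentric subdivisions of $D$ until one defines a selection $f$. The search ends, because a simplicial approximation of a selection is again a selection.

The map $f$ has a computable Lipschitz constant. The map $\mu\mapsto\lambda(\mu)$ in Lemma 1 is $2|\mathcal C|^2/\varepsilon$-Lipschitz in the $\ell_1$ norm. The learner of Lemma 1 therefore succeeds whenever $\|\hat\mu-\mu\|_1$ is below a computable multiple of $\varepsilon$. Hoeffding's inequality gives the stated sample size. ∎

### Encoding maps between spheres

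**Theorem 3 (Encoding of stable homotopy).** Let $S$ be a triangulated $m$-sphere, let $|I|=q+2$ with $m>q\ge1$, and let $\eta:S\to\partial\Delta^I$ be a simplicial map. One can construct a finite binary class $\mathcal C$ and an integer $L\ge3$ such that:

1. If $\eta$ is stably null-homotopic, then $\mathrm{LR}(\mathcal C)\le L$.
2. Otherwise, $\mathrm{LR}(\mathcal C)=L+1$.
3. In both cases, the first block of (1) for this $L$ has an integer solution.

*Proof.* **Construction.** Let $\widehat S$ be the cone over $S$ with apex $o$. Let $\Phi$ be its set of facets, and let $\Phi_v$ consist of the facets containing the vertex $v$. The sets $\Phi_v$ are distinct and nonempty.

Put $k=|\Phi|+|I|$ and $L=k+1$. Choose a set $J$ so that $\sigma=I\sqcup J$ has $k+1$ elements. The domain is $X=\sigma\sqcup\Phi\sqcup\{\infty\}$, and $n=|X|$.

Identify hypotheses with their positive sets. Put $t_o=I$, and $t_v=\{\eta(v)\}$ for $v\in S$. The concepts are:

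- all nonempty subsets of $\sigma$;
- the sets $t_v\cup\Phi_v$ and $\{j\}\cup\Phi_v$, for vertices $v$ of $\widehat S$ and $j\in J$.

No concept contains $\infty$, so $D$ is a full simplex. Let $y_x(\lambda)$ be the mass of the concepts containing $x$. Define the subcomplexes
$$U^-=\bigcup_{i\in\sigma}\{y_i=0\},\qquad U=U^-\cup\bigcup_{i\in\sigma}\{y_i=1\},\qquad Z=\bigcup_{x\in\Phi}\{y_x=1\}.$$
Every pattern on $\sigma$ except the empty one occurs. By the nerve theorem, $U^-\simeq S^{k-1}$ and $U$ is contractible. In particular, $D/U^-\simeq S^k$.

View each cube $Q$ as a face of $[0,1]^X$. Its cubical $k$-skeleton and $Y(Q)$ both have dimension at most $k$ and are $(k-1)$-connected. Induction over cells gives natural maps in both directions. We may therefore use cubical skeleta in Lemma 1.

**The encoded sphere.** Let $\Delta$ be the simplex on $J\cup\{*\}$. Define $\beta:\widehat S\times\Delta\to Z$ by
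$$\beta(p,w)=\sum_vp_v\Bigl(w_*\,[t_v\cup\Phi_v]+\sum_{j\in J}w_j\,[\{j\}\cup\Phi_v]\Bigr),$$
where $[c]$ is the vertex of $D$ given by $c$. The domain of $\beta$ is a ball of dimension $d=k+m-q$, and its boundary maps into $U^-$.

Put $\nu=y_\sigma/\|y_\sigma\|_1:(D,U^-)\to(\Delta^\sigma,\partial\Delta^\sigma)$. We have
$$y_\sigma\beta(p,w)=\bigl(w_*e(p),\,w_J\bigr),\qquad e(p)=\sum_vp_v\mathbf 1_{t_v}.$$
The map $e/\|e\|_1$ is the cone on $\eta$, up to radial reparametrization. Deforming the factor $\|e\|_1$ to $1$ shows that $\nu\beta:S^d\to S^k$ is, up to sign, the $(k-q)$-fold suspension of $\eta$. Since $k\ge m-q+2$, Freudenthal's theorem shows that $\nu\beta$ is null-homotopic exactly when $\eta$ is stably null-homotopic.

**Necessity.** Let $f$ be a selection of the cubical $k$-skeleta. Fix $i_0\in\sigma$, and let $\varphi$ be the facet $\{y_{i_0}=1\}$ of $R=[0,1]^\sigma\times\{0\}$. Collapsing everything outside the open cell $\varphi$ turns $f$ into a map $\psi:D\to S^k$. It sends $U^-\cup Z$ to the base point.

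The polytope $\Pi=\{y\in R:\sum_iy_i\ge1\}$ has the nonempty subsets of $\sigma$ as its vertices. Triangulating it without new vertices gives a map $s:\Pi\to D$ with $y\circ s=\mathrm{id}$.

The map $fs$ preserves every face of $\varphi$, so $\psi s$ has degree one on $\varphi/\partial\varphi$. It is constant on every other facet of $\Pi$ except $\Delta^\sigma$. Its total degree on $\partial\Pi$ is zero, so it has degree $\pm1$ on $\Delta^\sigma/\partial\Delta^\sigma$. On this last facet, $\nu s$ is the identity.

Thus both $\psi$ and $\nu$ induce homotopy equivalences $D/U^-\to S^k$. But $\psi\beta$ is constant, since $\beta$ takes values in $Z$. Hence $\nu\beta$ is null-homotopic.

**Reduction to one extension problem.** Let $E=\bigcup_{c\in\mathcal C}[0,1]^c\subseteq[0,1]^X$, and let $E^k$ be its $k$-skeleton. The only cell of $E$ of dimension greater than $k$ is $R$.

If $Q$ meets $\mathcal C$, then $E\cap Q$ is star-shaped about the least vertex of $Q$. So $E^k\cap Q$ is contractible when $R\not\subseteq Q$. When $R\subseteq Q$, the inclusions $\partial R\subseteq E^k\cap Q\subseteq E^k$ are homotopy equivalences.

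Put $g_x=(1-n(1-y_x))_+$. By a union bound, the coordinates with $g_x>0$ lie in a common concept. Thus $g:D\to E$ sends each simplex $V$ into $\langle V\rangle$, which proves $\mathrm{LR}(\mathcal C)\le L+1$. Together with necessity, this gives part 2.

The map $g$ sends $K_R=U\cup Z$ into $E^k$. By (O1), we may replace $E^k\cap Q$ with $E^k$ for all $Q\supseteq R$. Therefore an extension of $g|_{K_R}$ to a map $D\to E^k$ yields a selection. The same holds over the $(k+1)$-skeleton of $D$.

**The homotopy type of $K_R$.** For a simplex $\tau$ of $\widehat S$, let $Z_\tau$ be the simplex spanned by the concepts indexed by vertices of $\tau$. Then $Z=\bigcup_\tau Z_\tau$ and $Z_\tau\cap Z_{\tau'}=Z_{\tau\cap\tau'}$. Since $|J|\ge2$, we also have $U\cap Z=U^-\cap Z$. Consider
$$\beta:\bigl(\tau\times\Delta,\ ((\tau\cap S)\times\Delta)\cup(\tau\times\partial\Delta)\bigr)\longrightarrow(Z_\tau,\,Z_\tau\cap U).$$
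For $\tau=\{o\}$, this is a homeomorphism of pairs.

For every other $\tau$, both pairs have zero homology. For the left pair, this holds because $\tau\cap S$ is a nonempty face of $\tau$. For the right pair, the nerve of the cover of $Z_\tau\cap U$ by the faces $\{y_i=0\}$ consists of the subsets of $\sigma$ that do not contain $\eta(\tau\cap S)\cup J$. This nerve is a cone, because $\eta(\tau\cap S)\ne I$.

By Mayer–Vietoris, $\beta$ is a homology isomorphism from the ball and its boundary to $(Z,Z\cap U)$. In particular, $Z\cap U$ is connected. As $Z$ is a cone, $K_R\simeq Z/(Z\cap U)$ is simply connected.

Cap off the boundary of $\beta$ inside the contractible space $U$. By Whitehead's theorem, the resulting map $\bar\beta:S^d\to K_R$ is a homotopy equivalence.

Since $d>k$, we have $H^{k+1}(D,K_R;\mathbb Z)=0$. Thus $g|_{K_R}$ extends over the $(k+1)$-skeleton, and Lemma 2(4) gives part 3.

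**Sufficiency.** Put $a=\tfrac34\mathbf 1\in\mathbb R^\sigma$. Projection to the coordinates in $\sigma$ is a homotopy equivalence $E^k\to\mathbb R^\sigma\setminus\{a\}$.

On $K_R$, the straight-line homotopy from $g_\sigma$ to $y_\sigma$ avoids $a$. Indeed, on $U$ the two maps lie in a common facet of the cube. On $Z$, some $j\in J$ satisfies $g_j\le y_j\le\tfrac12$.

The set $y_\sigma(U)$ avoids the ray $\{t\mathbf 1:t\le\tfrac34\}$, and $y_\sigma(Z)$ avoids the ray $\{t\mathbf 1:t\ge\tfrac34\}$. The complements of these rays are contractible, and their intersection is homotopy equivalent to $\partial\Delta^\sigma$.

It follows that $y_\sigma\bar\beta$ is homotopic to the suspension of its restriction to the equator. Up to sign, this suspension is $\nu\beta$. If $\eta$ is stably null-homotopic, then $g|_{K_R}$ is null-homotopic in $E^k$, and so it extends over $D$. This proves part 1. ∎

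## References

[1] M. Bun, R. Livni, S. Moran. An equivalence between private classification and online prediction. FOCS, 2020.

[2] Z. Chase, S. Moran, A. Yehudayoff. Replicability and stability in learning. arXiv:2304.03757, 2023.

[3] P. Dixon, A. Pavan, J. Vander Woude, N. V. Vinodchandran. List and certificate complexities in replicable learning. arXiv:2304.02240, 2023.

[4] Z. Chase, B. Chornomaz, S. Moran, A. Yehudayoff. Local Borsuk-Ulam, stability, and replicability. arXiv:2311.01599, 2023.

[5] A. Blondal, H. Hatami, P. Hatami, C. Lalov, S. Tretiak. Borsuk-Ulam and replicable learning of large-margin halfspaces. arXiv:2503.15294, 2025.

[6] A. Blondal, H. Hatami, P. Hatami, C. Lalov, S. Tretiak. Simplicial covering dimension of extremal concept classes. arXiv:2511.11819, 2025.

[7] A. Blondal, H. Hatami, P. Hatami, C. Lalov, S. Tretiak. Sign-rank, index, and list replicability: connections and separations. arXiv:2606.18236, 2026.

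[8] G. Zhang. Sharp logarithmic-product bounds for list replicability of sign matrices. arXiv:2611.10408, 2026.

[9] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek, U. Wagner. Extendability of continuous maps is undecidable. *Discrete Comput. Geom.* 51, 2014.

[10] L. Vokřínek. Decidability of the extension problem for maps into odd-dimensional spheres. *Discrete Comput. Geom.* 57, 2017.

[11] F. Manin. Rational homotopy type and computability. *Found. Comput. Math.* 23, 2023.

[12] K. Iriye, D. Kishimoto. Fat-wedge filtration and decomposition of polyhedral products. *Kyoto J. Math.* 59, 2019.

[13] K. Hess. A proof of Ganea's conjecture for rational spaces. *Topology* 30, 1991.

[14] W. G. Dwyer, D. M. Kan. An obstruction theory for diagrams of simplicial sets. *Indag. Math.* 46, 1984.

[15] P. G. Goerss, J. F. Jardine. *Simplicial Homotopy Theory*, Chapter V (constructions of Kan and of Dwyer and Kan). Birkhäuser, 1999.

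[16] E. B. Curtis. Some relations between homotopy and homology. *Ann. of Math.* 82, 1965.

[17] P. Hall. *The Edmonton Notes on Nilpotent Groups*. Queen Mary College, 1969.

[18] D. Quillen. Rational homotopy theory. *Ann. of Math.* 90, 1969.

[19] V. Diekert, C. Gutiérrez, C. Hagenah. The existential theory of equations with rational constraints in free groups is PSPACE-complete. *Inform. and Comput.* 202, 2005.
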